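# Does Muon's Preconditioner Stay Diagonally Dominant? A Momentum Self Outer-Product Analysis at Any Depth and Along Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon preconditions the momentum $V$ of a weight matrix by $(VV^\top)^{1/2}$. Deng et al. (2026a) proved that the expectation of $VV^\top$ is diagonally dominant at initialization in four models. They left open the realized matrix, the training trajectory, and deep nonlinear networks. We address all three. Consider a network of any fixed depth, with dimensions at most $n$ and a smooth odd activation, trained by Muon with weight decay on noisy labels in batches of size $B=O(n)$. At any step where the network output has not collapsed, the diagonal of the realized $VV^\top$ exceeds its off-diagonal by a factor $\Theta(\sqrt B)$ with overwhelming probability. We also prove lower bounds for larger batches, noiseless labels and population gradients. The main tool is a dimension-free moment bound for backpropagated errors, valid at all weights of bounded operator norm. For ReLU networks we extend the expectation theorem from two layers to every depth, with explicit leading constants. We then show that, when all dimensions are comparable, their realized ratio at initialization stays bounded in every layer after the first.

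## 1 Introduction

With decoupled weight decay $\lambda\ge0$, Muon (Jordan et al., 2024) turns the batch gradients $\widehat G_t$ of a weight matrix into the iterates

$$
V_t=\beta V_{t-1}+(1-\beta)\widehat G_t,\qquad W^{(t+1)}=(1-\lambda\eta_t)W^{(t)}-\eta_tO_t. \tag{1}
$$

Here $V_0=\widehat G_0$, $\beta\in[0,1)$, and $O_t$ is the polar factor of $V_t$ or its Newton–Schulz approximation. The implicit preconditioner is $P_t^{1/2}\otimes I$, where $P_t:=V_tV_t^\top$. A dominant diagonal gives it the row-block pattern seen in neural-network Hessians. For a positive semidefinite $m\times m$ matrix, dominance is measured by the ratio of the mean diagonal entry to the mean absolute off-diagonal entry,

$$
R(P):=\frac{(m-1)\operatorname{tr}P}{\sum_{a\ne b}|P_{ab}|},
$$

with $R=\infty$ if the denominator vanishes. Deng et al. (2026b) observed such dominance throughout language-model training. Deng et al. (2026a) proved that $R(\mathbb E P_0)$ diverges with the hidden dimensions for matrix factorization, deep linear networks, two-layer ReLU networks and linear attention.

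**Expected structure versus realized structure.** The optimizer uses $P_t$ itself, and its expectation can be misleading. If $V=gv^\top$ with $g$ standard Gaussian and $v\neq0$ fixed, then $\mathbb E[VV^\top]$ is exactly diagonal. Yet $VV^\top$ has rank one, and $R(VV^\top)\to\pi/2$. Moreover, Gaussian moment formulas for the weights no longer apply once training begins.

> **Question.** In a deep nonlinear network, is the matrix that Muon actually uses diagonally dominant, and does it remain so during training?

Our contributions are the following.

1. **Realized dominance along training.** For networks of any fixed depth with a smooth odd activation, including linear and tanh networks, we bound $R(P_t)$ and $R(P_t^{1/2})$ from below at arbitrary steps $t$ (Theorems 1–3).
2. **The sharp rate.** With label noise and batch size proportional to the width, $R(P_t)=\Theta(\sqrt n)$. This rate is too slow for row normalization to approximate orthogonalization in operator norm (Theorem 2).
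3. **ReLU networks of any depth.** We compute $\mathbb EP_0$ to leading order in every layer (Theorem 4). We also show that the nonzero mean of the ReLU keeps the realized ratio bounded (Theorem 5).

## 2 Related Work

**Diagonal dominance of Muon's preconditioner.** The closest work is Deng et al. (2026a), whose ratio $R$ and ReLU model we adopt. Their motivation is the block structure of the Hessian (Zhang et al., 2024; Dong et al., 2025). Deng et al. (2026b) use dominance to justify replacing orthogonalization by row normalization. Gong et al. (2026) instead precondition the correlations that remain between the normalized rows.

**Spectra of gradients and features.** For two-layer networks with scalar output, the gradient is close to rank one or two (Ba et al., 2022; Sonthalia et al., 2025). Davis and Drusvyatskiy (2025) prove that activations with nonzero mean create a spike in the features, and Theorem 5 rests on that mechanism. They also prove that the gradient acquires a large nuclear rank in random-feature models. Our bounds on the spread of its singular values allow all layers of a deep network to be trained.

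**Tools.** Treating forward features as Lipschitz images of a Gaussian vector is standard (Louart et al., 2018). Backpropagated errors need not have a bounded Lipschitz constant, and Lemmas 2 and 3 supply what is missing. That weight decay confines Muon to an operator-norm ball is known (Chen et al., 2025; Pethick et al., 2025). The ReLU computation uses the kernel of Cho and Saul (2009) and the layerwise law of large numbers for wide networks (Daniely et al., 2016).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The matrix $\mathrm{RN}(V)$ is $V$ with each nonzero row scaled to unit length. To treat the Gram matrix and its square root together, set

$$
\underline R(V):=\min\{R(VV^\top),\,R((VV^\top)^{1/2})\}.
$$

### 3.1 Setup

The network has weights $W_k\in\mathbb R^{d_k\times d_{k-1}}$ for $1\le k\le L$, and $n:=\max_{0\le k\le L}d_k$. Its forward pass and loss are

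$$
h_0=x,\qquad z_k=W_kh_{k-1},\qquad h_k=\sigma(z_k),\qquad f=z_L,\qquad \mathcal L=\tfrac12\mathbb E\|f-y\|^2.
$$

With $D_k:=\operatorname{diag}\sigma'(z_k)$, the backward pass and the population gradient are

$$
\delta_L=f-y,\qquad g_k=W_{k+1}^\top\delta_{k+1},\qquad \delta_k=D_kg_k,\qquad G_\ell=\mathbb E_{x,y}[\delta_\ell h_{\ell-1}^\top].
$$

We fix a layer $\ell$ with $d_\ell\ge2$, and $\widehat G_t,V_t,P_t$ refer to that layer. The batch gradient averages $\delta_\ell h_{\ell-1}^\top$ over $B$ samples. The value $B=\infty$ stands for the population gradient.

### 3.2 Assumptions

Fix $K\ge1$.

**Assumption 1 (Odd network and data).** The activation $\sigma$ is odd and differentiable, and $\sigma'$ is $K$-Lipschitz with $|\sigma'|\le K$. The pair $(x,y)$ is an odd $K$-Lipschitz function of a standard Gaussian vector $\zeta$ of any dimension.

This covers Gaussian inputs of bounded covariance, with a bounded linear target or an odd Lipschitz teacher. We call the labels *noisy* if $y=f^\star(x)+\nu\xi$, where $\nu>0$ is fixed and $\xi\sim\mathcal N(0,I_{d_L})$ is independent of $x$.

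**Assumption 2 (Trajectory).** Each batch consists of fresh independent samples. The weights at step $t$ depend only on the initialization and earlier batches, and $\|W_k^{(t)}\|\le K$ for all $k,t$.

For Muon with fixed $\lambda>0$ and $0\le\lambda\eta_t\le1$, the norm bound follows from a bounded initialization. Indeed, $\|O_t\|$ is at most a constant $K_0$, so (1) gives $\|W^{(t)}\|\le\max\{\|W^{(0)}\|,K_0/\lambda\}$.

**Assumption 3 (ReLU network).** Here $\sigma(z)=\max(z,0)$, $\sigma'(z)=\mathbf 1[z>0]$, and $L,d_0\ge2$. The weights have i.i.d. $\mathcal N(0,1)$ entries, $x\sim\mathcal N(0,I_{d_0})$, and $y=\Phi x$ for a deterministic $\Phi$.

Constants $c,C>0$ may depend on $L,K,\beta,\nu,\sigma$ and the parameter $\varepsilon$ below. They never depend on the dimensions, on $B$ or on $t$. An event has *overwhelming probability* if, for every $p$, it fails with probability at most $n^{-p}$ for all large $n$, uniformly in $B$ and $t$.

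## 4 Main Results

### 4.1 Odd networks with population gradients

**Theorem 1.** *Under Assumption 1, all weights with $\max_k\|W_k\|\le K$ satisfy*

$$
\|\mathbb E[\delta_\ell\delta_\ell^\top]\|\le C,\qquad \|G_\ell\|\le C.
$$

*Consequently, under Assumption 2 with $B=\infty$, we have $\underline R(V_t)\ge c\|V_t\|_F$ for every $t\ge0$.*

This statement is deterministic. The largest possible order of $\|V_t\|_F$ is $\sqrt n$, and the ratio is $\Omega(\sqrt n)$ while the momentum has that order. The ratio can be bounded only when the momentum is smaller by a factor of order $\sqrt n$.

### 4.2 Odd networks with minibatch gradients

Let $f_t$ be the network at step $t$. Let $\Gamma_t:=\mathbb E_{x,y}\|\delta_\ell h_{\ell-1}^\top\|_F^2$ be the second moment of a single-example gradient at that step.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $B<\infty$, and fix $\varepsilon>0$. For each $t\ge0$, the following implications hold with overwhelming probability.*

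*(a) If $\Gamma_t\ge\varepsilon n^2$, then*

$$
\underline R(V_t)\ge\frac{c\,\|V_t\|_F}{1+n/B}\qquad\text{and}\qquad\|V_t\|_F\ge\frac{c\,n}{\sqrt B}.
$$

*In particular, $\underline R(V_t)\ge c\min\{\sqrt B,\,n/\sqrt B\}$.*

*(b) Suppose the labels are noisy. If $\mathbb E_x\|f_t(x)\|^2\ge\varepsilon n$, then the conclusions of (a) hold. If also $B\le Kn$, then*

$$
c\sqrt B\le R(P_t)\le C\sqrt B\qquad\text{and}\qquad\|\mathrm{RN}(V_t)\|^2\ge1+\frac{cn}{B}.
$$

A union bound makes the theorem simultaneous over all layers and any polynomial number of steps. The step sizes need not be small, and the weights need not stay near initialization.

The hypothesis of (b) only excludes a collapsed output. It holds, with a smaller $\varepsilon$, whenever the network beats the zero predictor by $\varepsilon n$ in loss. The reason is that $\mathcal L(0)-\mathcal L(W)\le\mathbb E\langle f,y\rangle\le K\sqrt n\,(\mathbb E\|f\|^2)^{1/2}$. Dominance therefore persists even after such a run has converged.

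A polar factor has norm one, so the last inequality keeps $\mathrm{RN}(V_t)$ at operator distance at least $c$ from it. In this regime the ratio can diverge while the asymptotic equivalence proposed by Deng et al. (2026a,b) fails in operator norm.

From a Gaussian initialization, the early phase of training needs neither label noise nor a non-collapse hypothesis.

**Theorem 3.** *Let Assumption 1 hold with $\sigma$ nondecreasing and not identically zero, $x\sim\mathcal N(0,I_{d_0})$, and all $d_k\ge n/K$. Initialize the $W_k$ independently with i.i.d. $\mathcal N(0,1/d_{k-1})$ entries. Run (1) on fresh batches, with deterministic $\eta_t\ge0$, $\lambda\le K$ and $\|O_t\|\le K$. There is a constant $\tau>0$ such that, for each $B\le\infty$ and each $t$ with $\sum_{s<t}\eta_s\le\tau$,*

$$
\underline R(V_t)\ge c\sqrt{\min\{n,B\}}
$$

*with probability $1-o(1)$ as $n\to\infty$, uniformly in $B$ and $t$.*

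### 4.3 Deep ReLU networks

Let $\varphi(\rho):=\frac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$, so that $\varphi'(\rho)=1-\frac1\pi\arccos\rho$. For independent uniform unit vectors $\omega,\omega'\in\mathbb R^{d_0}$, put $\rho_1=\langle\omega,\omega'\rangle$ and $\rho_{k+1}=\varphi(\rho_k)$. For a layer $\ell<L$, start from $\vartheta_{\ell+1}=\frac{1+\rho_\ell}2-\rho_{\ell+1}$ and $\chi_{\ell+1}=0$, and define

$$
\vartheta_{k+1}=\varphi'(\rho_k)\vartheta_k,\qquad \chi_{k+1}=\varphi'(\rho_k)\chi_k+\frac{1-\rho_k^2+\vartheta_k^2}{\pi\sqrt{1-\rho_k^2}}. \tag{2}
$$

Finally, set $N:=\prod_{k=1}^{L-1}(d_k/2)$ and

$$
\kappa_\ell:=\mathbb E\Big[\rho_\ell\,\rho_L\prod_{k=\ell}^{L-1}\varphi'(\rho_k)\Big],\qquad 
\kappa'_\ell:=\frac2\pi\,\mathbb E\Big[\rho_\ell\big(d_L+(\rho_L+\vartheta_L)^2+\rho_L\chi_L\big)\Big].
$$

**Theorem 4.** *Under Assumption 3, fix $L,d_0,d_L,\Phi$ and let the hidden widths tend to infinity at arbitrary relative rates.*

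*(a) For $\ell<L$ and $a\ne b$,*

$$
\mathbb E(G_\ell G_\ell^\top)_{aa}=\frac{d_0^2d_LN^2}{d_\ell}\,(\kappa_\ell+o(1)),\qquad 
\mathbb E(G_\ell G_\ell^\top)_{ab}=\frac{d_0^2d_LN^2}{d_\ell^2}\,(\kappa_\ell'+o(1)).
$$

*Both constants are finite and $\kappa_\ell>0$. Also $\kappa'_\ell>0$ if $\ell\ge2$ or $L=2$.*

*(b) $\mathbb E[G_LG_L^\top]=\alpha I+\gamma\,\Phi\Phi^\top$, where $\alpha\sim d_0^2N^2\,\mathbb E[\rho_L^2]$ and $\gamma\sim d_0N\,\mathbb E[\rho_1\rho_L]$. Both expectations are positive.*

The case $L=2$ recovers the rates in Theorem 3 of Deng et al. (2026a). It also identifies their first-layer off-diagonal limit as $d_0d_2/(4\pi)$. The realized matrix behaves differently.

**Theorem 5.** *Under Assumption 3, let $\|\Phi\|\le K$, all $d_k\ge n/K$, and $n\to\infty$. For $2\le\ell\le L$, we have $R(G_\ell G_\ell^\top)\le C$ with probability tending to one. Moreover, $R(G_LG_L^\top)\to\pi/2$ in probability.*

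### 4.4 Summary and proof sketch

| Setting | Matrix | Ratio $R$ |
|---|---|---|
| Odd, population gradient | $P_t$, any $t$ | $\Omega(\lVert V_t\rVert_F)$ |
| Odd, noisy labels, $B=O(n)$ | $P_t$, any non-collapsed $t$ | $\Theta(\sqrt B)$ |
| Odd, Gaussian initialization | $P_t$, early phase | $\Omega(\sqrt{\min\{n,B\}})$ |
| ReLU, first layer | $\mathbb EP_0$ | $\Omega(d_1)$ |
| ReLU, $2\le\ell<L$ | $\mathbb EP_0$ | $\Theta(d_\ell)$ |
| ReLU, output, $\Phi\Phi^\top$ not diagonal | $\mathbb EP_0$ | $\Theta(d_1\cdots d_{L-1})$ |
| ReLU, $\ell\ge2$, comparable dimensions | $P_0$ | $\Theta(1)$ |

The ratio is large when no small group of singular values carries most of the momentum. We must therefore exclude spikes in the gradient at every point that training can reach. Oddness removes the spike caused by the mean, and the Gaussian Poincaré inequality reduces the remaining task to a derivative bound. Differentiating a backpropagated error produces entrywise products of backward vectors and forward tangent vectors. We show that the backward coordinates have bounded moments and that the tangent coordinates have square-summable moments, so no dimension factor appears. Sampling noise then supplies both the Frobenius mass and the matching upper bound. Appendix A proves Theorems 1–3, and Appendix B proves Theorems 4 and 5.

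## 5 Conclusion and Limitations

**Conclusion.** In deep networks with smooth odd activations, the realized Muon preconditioner is diagonally dominant along training, at a square-root rate. In deep ReLU networks the expected matrix is dominant at initialization, while the realized one need not be.

**Limitations.** The trajectory results require odd activations, symmetric concentrated data, fresh batches and bounded operator norms. They do not cover ReLU networks or softmax attention. Their constants depend on depth and momentum, and we prove no matching upper bound for $B\gg n$. In the first layer of a ReLU network with $L\ge3$, we do not determine the sign of $\kappa_1'$. We report no experiments.

## Appendix A. Odd Networks

### A.1 Setup

Assumption 1 is in force. We use three standard facts about a standard Gaussian vector $\zeta$.

- **Poincaré inequality** (Pisier, 1986). For integrable, locally Lipschitz $F$ and $q\ge2$,
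$$\|F-\mathbb EF\|_{L^q}\le C_q\big\|\,\|\nabla F\|\,\big\|_{L^q}. \tag{3}$$
The constant depends only on $q$, and $C_2=1$.
- **Concentration.** If $F$ is 1-Lipschitz, then $\Pr(|F-\mathbb EF|>s)\le2e^{-s^2/2}$.
- **Hypercontractivity** (Janson, 1997, Ch. 5). A polynomial $Q(\zeta)$ of degree at most two satisfies $\|Q\|_{L^4}\le3\|Q\|_{L^2}$. By Hölder's inequality, $\mathbb E|Q|\ge\|Q\|_{L^2}/9$.

When all weights have norm at most $K$, the vectors $z_k,h_k,\delta_L$ are odd $C$-Lipschitz functions of $\zeta$. The vectors $\sigma'(z_k)$ are even and $C$-Lipschitz, so every $\delta_k$ is odd. In particular, (3) gives

$$
\|\langle u,h_k\rangle\|_{L^q}\le C_q\|u\|. \tag{4}
$$

Below, $\partial$ denotes a derivative in a unit direction, and derivative bounds hold almost everywhere. We write $V_t=\sum_{s\le t}w_s\widehat G_s$. The $w_s$ are deterministic convex weights with $w_t\ge1-\beta$.

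### A.2 Preliminary lemmas

**Lemma 1.** *Let $V\ne0$ have $m\ge2$ rows, and let $P=VV^\top$. Then*

$$
\underline R(V)\ge\frac{\operatorname{tr}P}{\|P\|_F}\ge\frac{\|V\|_F}{\|V\|},\qquad \|\mathrm{RN}(V)\|^2\ge1+\frac{(m-1)^2}{m\,R(P)^2}.
$$

**Proof.** A positive semidefinite $A$ has $\operatorname{tr}A\ge\|A\|_F$. Hence

$$
\sum_{a\ne b}A_{ab}^2\le\|A\|_F^2-\frac{(\operatorname{tr}A)^2}m\le\frac{m-1}m\|A\|_F^2.
$$

Cauchy–Schwarz gives $\sum_{a\neq b}|A_{ab}|\le(m-1)\|A\|_F$, that is, $R(A)\ge\operatorname{tr}A/\|A\|_F$. Apply this to $P$ and $P^{1/2}$. The singular values of $V$ satisfy $\sum s_i^2\le(\sum s_i)^{2/3}(\sum s_i^4)^{1/3}$, so the bound for $P^{1/2}$ is at least the bound for $P$. Also $\|P\|_F\le\|V\|\|V\|_F$.

For the last claim, let $Q=\mathrm{RN}(V)\mathrm{RN}(V)^\top$. Each nonzero row $a$ has $\sum_{b\ne a}Q_{ab}^2=(Q^2)_{aa}-1\le\|Q\|-1$. Since $P_{ab}=Q_{ab}\sqrt{P_{aa}P_{bb}}$, two applications of Cauchy–Schwarz give $\sum_{a\ne b}|P_{ab}|\le\sqrt{m(\|Q\|-1)}\operatorname{tr}P$. ∎

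**Lemma 2 (Square-summable coordinate moments).** *Let $M=A_jE_jA_{j-1}\cdots A_1E_1A_0$, where the $A_i$ are deterministic with $\|A_i\|\le K'$. Let $E_i=\operatorname{diag}\epsilon_i(\zeta)$, where each vector-valued map $\epsilon_i$ is $K'$-Lipschitz with entries in $[-K',K']$. For every deterministic $u$ and every $q\ge2$,*

$$
\sum_a\|(Mu)_a\|_{L^q}^2\le C(j,q,K')\|u\|^2.
$$

**Proof.** We induct on $j$, for all $q$ simultaneously. The case $j=0$ is immediate. For $j\ge1$, split the product at its $i$-th diagonal factor as $M=M_i^+E_iM_i^-$. Both $M_i^+$ and $M_i^-$ have the same form as $M$, with fewer than $j$ diagonal factors. By the product rule,

$$
\partial(Mu)_a=\sum_{i=1}^j\sum_b(M_i^+)_{ab}\,(\partial\epsilon_i)_b\,(M_i^-u)_b.
$$

Since $\|\partial\epsilon_i\|\le K'$, Cauchy–Schwarz gives

$$
\|\nabla(Mu)_a\|^2\le jK'^2\sum_{i,b}(M_i^+)_{ab}^2(M_i^-u)_b^2.
$$

Apply (3), the triangle inequality in $L^{q/2}$, and Hölder's inequality:

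$$
\sum_a\|(Mu)_a-\mathbb E(Mu)_a\|_{L^q}^2\le C_q\sum_{i,b}\Big(\sum_a\|(M_i^+e_b)_a\|_{L^{2q}}^2\Big)\|(M_i^-u)_b\|_{L^{2q}}^2.
$$

The induction hypothesis at exponent $2q$ bounds the bracket by a constant. It then bounds the sum over $b$ by $C_q\|u\|^2$. Finally, $\sum_a(\mathbb E(Mu)_a)^2\le\mathbb E\|Mu\|^2\le C\|u\|^2$. ∎

**Lemma 3 (Backpropagated errors).** *If $\max_k\|W_k\|\le K$, then $\|\langle u,\delta_k\rangle\|_{L^q}\le C_q\|u\|$ for every $k$, every deterministic $u$ and every $q\ge2$. In particular, every coordinate of every $g_k$ has $L^q$ norm at most $C_q$.*

**Proof.** The second claim at layer $k$ follows from the first at layer $k+1$, because $(g_k)_b=\langle W_{k+1}e_b,\delta_{k+1}\rangle$.

We prove the first claim by downward induction on $k$, for all $q$ simultaneously. For $k=L$ it follows from (3). For $k<L$, set $v_k=u$ and $v_{j+1}=W_{j+1}D_jv_j$. Then $\langle u,\delta_k\rangle=\langle v_L,\delta_L\rangle$, and

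$$
\partial\langle u,\delta_k\rangle=\langle v_L,\partial\delta_L\rangle+\sum_{j=k}^{L-1}\big\langle\partial[\sigma'(z_j)],\,g_j\odot v_j\big\rangle.
$$

Therefore

$$
\|\nabla\langle u,\delta_k\rangle\|\le C\Big(\|u\|+\sum_{j=k}^{L-1}\|g_j\odot v_j\|\Big). \tag{5}
$$

The induction hypothesis controls the coordinates of $g_j$ for $j\ge k$. Lemma 2, with $A_0=I$, controls those of $v_j$. Thus

$$
\big\|\,\|g_j\odot v_j\|\,\big\|_{L^q}^2\le\sum_b\|(g_j)_b\|_{L^{2q}}^2\|(v_j)_b\|_{L^{2q}}^2\le C_q\|u\|^2.
$$

Since $\delta_k$ is odd, its mean is zero, and (3) completes the induction. ∎

For a random $Y\ge0$ and a deterministic $b>0$, write $Y\prec b$ if $Y\le b(C+Z)$ for some $Z\ge0$ with $\|Z\|_{L^q}\le C_qn^{-1/4}$ for all $q$. With uniform constants, this relation is preserved under products, by Hölder's inequality, and under convex combinations of any length, by Minkowski's. By Markov's inequality, it implies $Y\le(C+1)b$ with overwhelming probability.

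**Lemma 4 (One batch).** *Fix weights of norm at most $K$, and abbreviate $\delta=\delta_\ell$ and $h=h_{\ell-1}$. Let $\Delta$ and $H$ have the $B$ sampled values of $\delta$ and $h$ as columns.*

*(i) Let $\bar X$ be the batch average of $X=\delta\delta^\top$ or of $X=\delta h^\top$. If $\psi$ is 1-Lipschitz in Frobenius norm, then*

$$
\|\psi(\bar X)-\mathbb E\psi(\bar X)\|_{L^q}\le C_qn^{3/4}/\sqrt B.
$$

*(ii) With $E:=\Delta\Delta^\top/B-\mathbb E[\delta\delta^\top]$,*

$$
\|E\|_F\prec\frac n{\sqrt B},\qquad\|\widehat G\|_F\prec\sqrt n+\frac n{\sqrt B},\qquad\|H\|\prec\sqrt{n+B}.
$$

**Proof.** (i) Let $\Lambda=1+\max_{j,b}|(g_j)_b|$. For $q\ge4$, summing $q$-th moments in Lemma 3 gives $\|\Lambda\|_{L^q}\le C_qn^{1/4}$, and smaller $q$ follow by monotonicity. By (5), $\|\partial\delta\|\le C\Lambda$. Hence

$$
\|\partial X\|_F\le\Lambda':=C\Lambda(\|\delta\|+\|h\|).
$$

Lemma 3 and (4) give $\|\Lambda'\|_{L^q}\le C_qn^{3/4}$. As a function of all $B$ Gaussian vectors, $\psi(\bar X)$ has squared gradient norm at most $B^{-2}\sum_i(\Lambda_i')^2$. Now apply (3).

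(ii) Lemma 3 and (4) give

$$
|u^\top G_\ell v|\le\|\langle u,\delta\rangle\|_{L^2}\|\langle v,h\rangle\|_{L^2}\le C\|u\|\|v\|. \tag{6}
$$

So $\|G_\ell\|_F^2\le Cn$. By independence, $\mathbb E\|E\|_F^2\le\mathbb E\|\delta\|^4/B\le Cn^2/B$ and $\mathbb E\|\widehat G\|_F^2\le Cn+Cn^2/B$. Part (i) then yields the first two bounds.

For unit $u,v$, the variable $u^\top Hv$ is centered and $C$-Lipschitz in the Gaussian vectors. Concentration and a union bound over $1/4$-nets, containing at most $9^{n+B}$ pairs, give $\mathbb E\|H\|\le C\sqrt{n+B}$. Since $\|H\|$ is itself $C$-Lipschitz, (3) gives the third bound. ∎

**Lemma 5 (Passage through a Gaussian layer).** *Let $\widehat\Sigma$ be a sequence of random covariance matrices of fixed size, converging in every $L^q$ to a deterministic $\Sigma$. Given $\widehat\Sigma$, let $v_1,\dots,v_d$ be i.i.d. $\mathcal N(0,\widehat\Sigma)$, with $d\to\infty$. Suppose $|\phi(v)|\le C(1+\|v\|^2)$ and $\phi$ is continuous at $\mathcal N(0,\Sigma)$-almost every point. Then $d^{-1}\sum_a\phi(v_a)\to\mathbb E_{v\sim\mathcal N(0,\Sigma)}\phi(v)$ in every $L^q$.*

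**Proof.** The conditional variance is at most $C(1+\operatorname{tr}\widehat\Sigma)^2/d$. The conditional mean is $\mathbb E_\zeta\phi(\widehat\Sigma^{1/2}\zeta)$, which is continuous at $\widehat\Sigma=\Sigma$ by dominated convergence. This proves convergence in probability. All moments of the average are bounded by Minkowski's inequality, so the convergence holds in every $L^q$. ∎

### A.3 Proofs

**Proof of Theorem 1.** The two norm bounds are Lemma 3 and (6). Since $V_t$ is a convex combination of population gradients, $\|V_t\|\le C$. Lemma 1 finishes the proof. ∎

**Proof of Theorem 2(a).** Lemma 4 applies to each batch conditionally on the past, with uniform constants. Put $\mu=1+n/B$.

*Step 1: an upper bound on $\|P_t\|_F$.* We have $\widehat G_s=\Delta_sH_s^\top/B$. Convexity of $V\mapsto\|V^\top u\|^2$ and Theorem 1 give

$$
P_t\preceq\sum_sw_s\widehat G_s\widehat G_s^\top\preceq\sum_sw_s\frac{\|H_s\|^2}B\,(CI+E_s).
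$$

Taking the inner product with $P_t\succeq0$ yields $\|P_t\|_F^2\le Y_1\operatorname{tr}P_t+Y_2\|P_t\|_F$, where

$$
Y_1=C\sum_sw_s\frac{\|H_s\|^2}B\prec\mu,\qquad Y_2=\sum_sw_s\frac{\|H_s\|^2}B\|E_s\|_F\prec\frac{\mu n}{\sqrt B}.
$$

Hence, with overwhelming probability,

$$
\|P_t\|_F^2\le2Y_1\operatorname{tr}P_t+Y_2^2\le C\mu\operatorname{tr}P_t+C\mu^2n^2/B. \tag{7}
$$

*Step 2: a lower bound on $\operatorname{tr}P_t$.* Condition on the past, which determines $\Gamma_t$, and suppose $\Gamma_t\ge\varepsilon n^2$. Then $V_t$ is a fixed matrix plus $w_t\widehat G_t$, so

$$
\mathbb E\|V_t\|_F^2\ge w_t^2(\Gamma_t-\|G_\ell\|_F^2)/B\ge cn^2/B
$$

for large $n$. By Lemma 4(i), $\|V_t\|_F$ deviates from its mean by at most $C_qn^{3/4}/\sqrt B$ in $L^q$. Taking $q=2$ shows that the mean is at least $cn/\sqrt B$. Taking $q$ large shows that $\|V_t\|_F\ge cn/\sqrt B$ with overwhelming probability.

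*Step 3: the ratio.* Inserting this into (7) gives $\|P_t\|_F^2\le C\mu^2\operatorname{tr}P_t$. By Lemma 1, $\underline R(V_t)\ge c\|V_t\|_F/\mu$. ∎

**Proof of Theorem 2(b).** Let $J=W_LD_{L-1}\cdots W_{\ell+1}D_\ell$ at step $t$, with $J=I$ if $\ell=L$. Then $\delta=J^\top(f-y)$ and $\|J\|\le C$.

*Step 1: nondegeneracy.* Condition on the past and suppose $\mathbb E\|f\|^2\ge\varepsilon n$. Since $f$ is odd, (3) gives

$$
\varepsilon n\le\mathbb E\|\nabla_\zeta f\|_F^2\le C\,\mathbb E\|J\|_F^2.
$$

In particular $d_\ell\ge cn$. Also $\|f\|\le C\|h\|$, so $\mathbb E\|h\|^2\ge cn$. Both $\|h\|$ and $\|J\|_F$ are $C$-Lipschitz in $\zeta$, the latter because each $D_j$ is $C$-Lipschitz in Frobenius norm. By concentration,

$$
\|h\|\ge c\sqrt n\quad\text{and}\quad\|J\|_F\ge c\sqrt n \tag{8}
$$

with probability at least $1-Ce^{-cn}$. Averaging over the label noise gives $\Gamma_t\ge\nu^2\mathbb E[\|J\|_F^2\|h\|^2]\ge cn^2$, so part (a) applies.

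*Step 2: the mean off-diagonal mass.* Now let $B\le Kn$, and let $i$ index the samples of batch $t$. All of them satisfy (8) with overwhelming probability. Condition also on their inputs. Then

$$
V_t=A-\theta\sum_iJ_i^\top\xi_ih_i^\top,\qquad\theta=w_t\nu/B,
$$

for a fixed matrix $A$. The centered rows $U_a$ of $V_t$ are jointly Gaussian. Their cross-covariances are the symmetric matrices

$$
S_{ab}=\theta^2\sum_i\langle J_ie_a,J_ie_b\rangle\,h_ih_i^\top.
$$

The linear and quadratic parts of $(P_t)_{ab}$ in $\xi$ are uncorrelated. Wick's formula therefore gives

$$
\operatorname{Var}_\xi(P_t)_{ab}\ge\operatorname{Var}_\xi\langle U_a,U_b\rangle=\operatorname{tr}(S_{aa}S_{bb})+\operatorname{tr}(S_{ab}^2)\ge\theta^4\sum_i\|J_ie_a\|^2\|J_ie_b\|^2\|h_i\|^4.
$$

Let $F=\sum_{a\ne b}|(P_t)_{ab}|$. By hypercontractivity and Cauchy–Schwarz in $i$,

$$
\mathbb E_\xi F\ge\frac{\theta^2}{9\sqrt B}\sum_i\|h_i\|^2\Big[\Big(\sum_a\|J_ie_a\|\Big)^2-\|J_i\|_F^2\Big]\ge\frac{cn^3}{B^{3/2}}.
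$$

The last inequality uses $\sum_a\|J_ie_a\|\ge\|J_i\|_F^2/\|J_i\|\ge cn$ and $\|J_i\|_F^2\le Cn$.

*Step 3: concentration.* For derivatives in $\xi$, we have $\|\partial V_t\|_F\le C\theta\|H_t\|$ and

$$
|\partial F|\le n\|\partial P_t\|_F\le2n\|V_t\|_F\|\partial V_t\|_F.
$$

Since $B\le Kn$, Lemma 4 gives $\|V_t\|_F\prec n/\sqrt B$ and $\|H_t\|\prec\sqrt n$. Apply (3) conditionally and then average over all remaining randomness:

$$
\|F-\mathbb E_\xi F\|_{L^q}\le C_qn^{5/2}/B^{3/2}.
$$

This is smaller than the mean in Step 2 by a factor of order $\sqrt n$. So, with overwhelming probability, the hypothesis implies $F\ge cn^3/B^{3/2}$ and $\operatorname{tr}P_t\le Cn^2/B$. Hence $R(P_t)\le C\sqrt B$. The bound on $\mathrm{RN}(V_t)$ follows from Lemma 1 and $d_\ell\ge cn$. ∎

**Proof of Theorem 3.** A superscript $0$ marks values at initialization. Define

$$
\Psi(W):=\langle G_\ell(W),W_\ell^0\rangle=\mathbb E_{x,y}[\delta_\ell^\top W_\ell^0h_{\ell-1}].
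$$

*Step 1: the initial value.* At $W^0$, set $\dot z_\ell=z_\ell$ and $\dot z_{k+1}=W_{k+1}D_k\dot z_k$. Then $\Psi(W^0)=\mathbb E_{x,y}\langle f-y,\dot z_L\rangle$.

Given $x$ and the earlier layers, the coordinate pairs of $(z_k,\dot z_k)$ are i.i.d. centered Gaussian. Apply Lemma 5 repeatedly, starting from $\|x\|^2/d_0\to1$. The variance of a coordinate of $z_k$ converges to $\alpha_k$, and its covariance with the matching coordinate of $\dot z_k$ converges to $\gamma_k$. Here $\alpha_1=1$, $\gamma_\ell=\alpha_\ell$, and Gaussian regression gives

$$
\alpha_{k+1}=\mathbb E\,\sigma(Z)^2,\qquad\gamma_{k+1}=\frac{\gamma_k}{\alpha_k}\,\mathbb E[Z\sigma(Z)\sigma'(Z)],\qquad Z\sim\mathcal N(0,\alpha_k).
$$

These numbers are positive because $\sigma$ is odd, nondecreasing and nonzero. A final use of Lemma 5 gives $\langle f,\dot z_L\rangle/d_L\to\gamma_L$ in $L^1$. Averaging first over $W_L$ shows $\mathbb E\langle y,\dot z_L\rangle^2=O(n)$. By Jensen's inequality, $\Psi(W^0)/d_L\to\gamma_L$ in $L^1$.

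Thus, with probability $1-o(1)$, we have $\Psi(W^0)\ge\gamma_Ld_L/2$. With probability $1-o(1)$ we also have $\max_k\|W_k^0\|\le3\sqrt K$, by the usual Gaussian norm bound. Condition on such an initialization.

*Step 2: stability.* Take $\tau\le1/K$. Up to step $t$, (1) keeps all weights bounded and within operator distance $C\tau$ of $W^0$. For such weights,

$$
\|z_k-z_k^0\|+\|h_k-h_k^0\|\le C\tau\|x\|.
$$

Write $\delta_k-\delta_k^0=D_k(g_k-g_k^0)+(D_k-D_k^0)g_k^0$. Since $(\sigma'(a)-\sigma'(b))^2\le2K^2|a-b|$, Lemma 3 gives

$$
\mathbb E\|(D_k-D_k^0)g_k^0\|^2\le C\big(\mathbb E\|z_k-z_k^0\|^2\big)^{1/2}\Big(\sum_a\mathbb E(g_k^0)_a^4\Big)^{1/2}\le C\tau n.
$$

Also $\|g_k-g_k^0\|\le C\|\delta_{k+1}-\delta_{k+1}^0\|+C\tau\|\delta_{k+1}^0\|$. Downward induction yields $\mathbb E\|\delta_\ell-\delta_\ell^0\|^2\le C\tau n$, and hence $|\Psi(W)-\Psi(W^0)|\le C\sqrt\tau\,n$. For a small constant $\tau$, it follows that $\Psi(W^{(s)})\ge cn$ for all $s\le t$.

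*Step 3: the ratio.* Since $\Psi(W^{(t)})\le C\sqrt{\Gamma_t}$, the hypothesis of Theorem 2(a) holds. This settles $B\le n$. For $n<B<\infty$, Lemma 4(i) and $\|W_\ell^0\|_F\le C\sqrt n$ give

$$
\Big\|\langle V_t,W_\ell^0\rangle-\sum_sw_s\Psi(W^{(s)})\Big\|_{L^q}\le C_qn^{3/4}.
$$

For $B=\infty$ the difference is zero. In both cases $\|V_t\|_F\ge c\sqrt n$ with overwhelming probability. Apply Theorem 2(a) or Theorem 1. ∎

### A.4 Discussion

**Remark 1 (Hidden width alone is insufficient).** In a Gaussian linear network with $d_L=1$, each hidden-layer gradient has rank one and a rotation-invariant left singular vector. Its realized ratio tends to $\pi/2$ as the hidden widths grow. So a general theorem on realized dominance cannot keep the outer dimensions fixed.

**Remark 2 (The other two models).** The inequality $\underline R(V_t)\ge c\|V_t\|_F$ also holds for the remaining models of Deng et al. (2026a), for a simpler reason. In matrix factorization the gradient is $(WW^\top-M^\star)W$. In linear attention on $T$ tokens $X$, with scores and loss each normalized by $T$, every gradient is a difference of two products of the weights, the target and $X^\top X/T$. While these factors have bounded norm, $\|V_t\|\le C$ and Lemma 1 applies.

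## Appendix B. Deep ReLU Networks

### B.1 Setup

Assumption 3 is in force. Put $s_1=1$ and $s_k=\sqrt{d_{k-1}/2}$ for $k\ge2$. Divide each $W_k$ by $s_k$, and divide $\Phi$ by $\prod_ks_k=\sqrt N$. From now on $z,h,f,\delta$ refer to this rescaled network. Positive homogeneity and $\mathbb E\|x\|^2=d_0$ show that the original gradient is

$$
G_\ell=\frac{d_0N}{s_\ell}\,\mathbb E_\omega[\delta_\ell(\omega)h_{\ell-1}(\omega)^\top].
$$

A prime on a network vector denotes evaluation at $\omega'$. With $\hat\rho_\ell:=\langle h_{\ell-1},h'_{\ell-1}\rangle/s_\ell^2$,

$$
\mathbb E[G_\ell G_\ell^\top]=d_0^2N^2\,\mathbb E[\hat\rho_\ell\,\delta_\ell\delta_\ell'^\top]. \tag{9}
$$

### B.2 Preliminary lemmas

Let $(z,z')$ be standard Gaussians with correlation $\rho\in(-1,1)$. Put $s=\sqrt{1-\rho^2}$, $p=\varphi'(\rho)$ and $\mathbb I=\mathbf 1[z>0,z'>0]$. Integration in polar coordinates, as in Cho and Saul (2009), gives

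$$
\begin{aligned}
2\mathbb E[\mathbb I]&=p,&\qquad 2\mathbb E[\mathbb Iz]&=\sqrt{2/\pi}\;\frac{1+\rho}2,\\
2\mathbb E[\mathbb Izz']&=\rho p+\frac s\pi=\varphi(\rho),&\qquad 2\mathbb E[\mathbb Iz^2]&=p+\frac{\rho s}\pi.
\end{aligned} \tag{10}
$$

Fix $\omega\ne\pm\omega'$. By Lemma 5 and (10), the conditional coordinate variances of $z_k$ and $z_k'$ tend to $1$, and $\hat\rho_k\to\rho_k$, in every $L^q$.

For $\ell<L$, define tangent vectors by $\dot z_\ell=\dot z'_\ell=u$ and $\dot z_{k+1}=W_{k+1}D_k\dot z_k$, and likewise at $\omega'$. We use two choices of $u$:

- the all-ones vector, for which we set $c_u=\sqrt{2/\pi}$;
- an independent standard Gaussian vector, for which we set $c_u=0$.

**Lemma 6.** *For $k>\ell$, given $u$ and the earlier layers, the coordinates of $(z_k,z'_k,\dot z_k,\dot z'_k)$ are i.i.d. centered Gaussian quadruples. Their covariance converges in every $L^q$. In the limit,*

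$$
\mathbb E[\dot zz]=\mathbb E[\dot z'z']=c_u,\qquad\mathbb E[\dot zz']=\mathbb E[\dot z'z]=c_u(\rho_k+\vartheta_k),\qquad\mathbb E[\dot z\dot z']=\prod_{j=\ell}^{k-1}\varphi'(\rho_j)+c_u^2\chi_k.
$$

**Proof.** The covariance at layer $k+1$ is twice the empirical second-moment matrix of $(\sigma(z),\sigma(z'),\sigma'(z)\dot z,\sigma'(z')\dot z')$ at layer $k$. This map is continuous outside the null set $\{zz'=0\}$, so Lemma 5 gives convergence. The values at $k=\ell+1$ follow from (10).

For the induction step, write $\rho=\rho_k$ and $\vartheta=\vartheta_k$. Put $Y=(z'-\rho z)/s^2$ and $Y'=(z-\rho z')/s^2$. Gaussian regression gives

$$
\dot z=c_u(z+\vartheta Y)+Z,\qquad\dot z'=c_u(z'+\vartheta Y')+Z',
$$

where $(Z,Z')$ is centered and independent of $(z,z')$. Let $\widetilde{\mathbb I}=2\mathbb I-p$. By (10),

$$
\mathbb E\widetilde{\mathbb I}=0,\qquad\mathbb E[\widetilde{\mathbb I}zz']=\frac s\pi,\qquad\mathbb E[\widetilde{\mathbb I}Yz']=\mathbb E[\widetilde{\mathbb I}Y'z]=0,\qquad\mathbb E[\widetilde{\mathbb I}YY']=\frac1{\pi s}.
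$$

Since $\dot z-c_uz$ is independent of $z$, we have $2\mathbb E[\mathbf 1_{z>0}\,z\dot z]=c_u$. The other two entries at the next layer are

$$
2\mathbb E[\mathbb I\dot zz']=c_u\big(\varphi(\rho)+p\vartheta\big),\qquad 2\mathbb E[\mathbb I\dot z\dot z']=p\,\mathbb E[\dot z\dot z']+c_u^2\,\frac{s^2+\vartheta^2}{\pi s}.
$$

These are the recursions (2). ∎

### B.3 Proofs

**Proof of Theorem 4.** By Minkowski's inequality applied layer by layer, all moments of the conditional covariances above are bounded, uniformly in the widths and in $\omega,\omega'$. We may therefore take limits at fixed $\omega,\omega'$ and then integrate. The resulting constants are finite.

*Hidden layers.* We have $\langle u,\delta_\ell\rangle=\langle z_L-N^{-1/2}\Phi\omega,\dot z_L\rangle$, where $\Phi$ is the original target. The target's contribution vanishes as $N\to\infty$. Let $\widehat\Sigma$ be the conditional covariance at layer $L$. By Wick's formula, the conditional mean of $\langle z_L,\dot z_L\rangle\langle z'_L,\dot z'_L\rangle$ is

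$$
d_L^2\,\widehat\Sigma_{z\dot z}\widehat\Sigma_{z'\dot z'}+d_L\big(\widehat\Sigma_{zz'}\widehat\Sigma_{\dot z\dot z'}+\widehat\Sigma_{z\dot z'}\widehat\Sigma_{\dot zz'}\big).
$$

Insert Lemma 6 into (9), first with Gaussian $u$ and then with $u=\mathbf 1$:

$$
\frac{\operatorname{tr}\mathbb E[G_\ell G_\ell^\top]}{d_0^2d_LN^2}\to\kappa_\ell,\qquad\frac{\mathbf 1^\top\mathbb E[G_\ell G_\ell^\top]\mathbf 1}{d_0^2d_LN^2}\to\kappa_\ell+\kappa'_\ell.
$$

The neurons of layer $\ell$ are exchangeable, so all diagonal entries agree and all off-diagonal entries agree. Dividing the trace by $d_\ell$, and the difference of the two sums by $d_\ell(d_\ell-1)$, gives the formulas in (a).

*Output layer.* Averaging (9) over $W_L$ gives

$$
\mathbb E[G_LG_L^\top]=d_0^2N^2\,\mathbb E[\hat\rho_L^2]\,I+d_0^2N\,\Phi\,\mathbb E[\hat\rho_L\,\omega\omega'^\top]\,\Phi^\top.
$$

By rotation invariance, $\mathbb E[\hat\rho_L\,\omega\omega'^\top]=d_0^{-1}\mathbb E[\hat\rho_L\rho_1]\,I$. The formulas in (b) follow.

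*Signs.* On $(-1,1)$, both $\varphi$ and $\varphi'$ are positive and strictly increasing. Hence $\rho_k>0$ almost surely for $k\ge2$, and $\chi_k\ge0$. This gives $\kappa_\ell,\kappa'_\ell>0$ for $\ell\ge2$, and $\mathbb E\rho_L^2>0$.

The law of $\rho_1$ is symmetric, so $\mathbb E[\rho_1F(\rho_1)]>0$ for every bounded, strictly increasing $F$. This gives $\kappa_1>0$ and $\mathbb E[\rho_1\rho_L]>0$. For $L=2$,

$$
\kappa'_1=\frac2\pi\,\mathbb E\Big[\rho_1\frac{(1+\rho_1)^2}4\Big]=\frac1{\pi d_0}.\qquad∎
$$

**Proof of Theorem 5.** In the rescaled network, also divide $W_1$ and the target by $\sqrt{d_0}$, and return to Gaussian inputs. Rescaling does not change $R$, so let $G$ be the layer-$\ell$ gradient of this network. Its target has norm $o(1)$.

With probability tending to one, all weights have norm at most $C$. Then $\delta=\delta_\ell$ and $h=h_{\ell-1}$ have norm at most $C\|x\|$, and (3) gives $\operatorname{Cov}_x(h)\preceq CI$. Let $\bar\delta$ and $\bar h$ be their means over $x$, both of norm $O(\sqrt n)$. Write

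$$
G=\bar\delta\bar h^\top+E,\qquad E=\mathbb E_x[\delta(h-\bar h)^\top].
$$

By Cauchy–Schwarz, row $a$ of $E$ has squared norm at most $\|\operatorname{Cov}_x(h)\|\,\mathbb E_x\delta_a^2$. Thus $\|E\|_F\le C\sqrt n$. It follows that $GG^\top$ differs from $\|\bar h\|^2\bar\delta\bar\delta^\top$ by $O(n^{3/2})$ in nuclear norm. Therefore

$$
\operatorname{tr}GG^\top=\|\bar h\|^2\|\bar\delta\|^2+O(n^{3/2}),\qquad\sum_{a\ne b}|(GG^\top)_{ab}|=\|\bar h\|^2\|\bar\delta\|_1^2+O(n^{5/2}). \tag{11}
$$

It remains to show that the main terms dominate. Apply Lemma 5 jointly over $x$ and the weights, and then Jensen's inequality in $x$. Since $\ell\ge2$, this gives $\mathbf 1^\top\bar h/d_{\ell-1}\to1/\sqrt{2\pi}$, so $\|\bar h\|\ge c\sqrt n$ with probability tending to one.

For $\ell<L$, the single-input recursion $\mathbb E[\dot zz]=c_u$ in Lemma 6, with $u=\mathbf 1$, gives in the same way

$$
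\frac{\mathbf 1^\top\bar\delta}{d_L}=\frac{\mathbb E_x\langle f-y,\dot z_L\rangle}{d_L}\to\sqrt{2/\pi}.
$$

For $\ell=L$, the vector $\bar\delta=W_L\bar h$ has conditionally i.i.d. centered Gaussian coordinates, with variance of order one. In both cases $\|\bar\delta\|_1\ge cn$ with probability tending to one. Now (11) yields

$$
R(GG^\top)=(1+o(1))\,\frac{d_\ell\|\bar\delta\|^2}{\|\bar\delta\|_1^2}\le C.
$$

For $\ell=L$, the law of large numbers shows that this fraction tends to $\pi/2$. ∎

### B.4 Discussion

The output-layer argument in Theorem 5 uses only that $h$ is Lipschitz and that $\|\bar h\|$ has order $\sqrt n$. It therefore applies to the softplus activation under the initialization of Theorem 3. Softplus meets every other condition on the activation in that theorem, so oddness cannot simply be dropped.
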